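# Limits of learning random cross-layer dependence in multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many layers a separable multilayer network model of Li and Stewart can have before its parameters can no longer be learned. The interaction order $H\ge2$ is fixed, the number of layers $K$ grows, and the $p$ parameters are independent and uniform on $(-1,1)$, following their simulation design. Suppose that the number of activated dyads has mean $n$ and variance $O(n)$, with $K^{(H-1)/2}\ll\log n\ll K^{H/2}$. We prove that the smallest mean squared error, averaged over the parameters, is
$$p\,\exp\{-(1+o(1))(\log n)^2/(2v)\},$$
where $v$ is a constant multiple of $K^{H-1}$ that we identify. Pseudolikelihood maximized over the parameter cube attains this exponent. For pairwise interactions on a dense basis network with $N$ nodes, mean-square consistency has a sharp threshold at a constant multiple of $(\log N)^2/\log\log N$ layers. We also locate, up to a constant factor in $\log n$, the thresholds for existence, consistency in probability, and normal approximation of the maximum likelihood estimator.

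## 1. Introduction

A multilayer network records several kinds of relationship on one population, such as advice, friendship, and collaboration among the members of a firm. Li and Stewart [1] introduced separable models for such data. A basis network decides which pairs of nodes are connected, and a binary Markov random field decides in which layers. They bounded the error of the maximum likelihood estimator, and of its normal approximation, in growing dimension.

Those bounds are stated in terms of eigenvalues of an information matrix, so they leave open how many layers can be handled. The evidence offered in [1] is a simulation with three to six layers, in which all parameters but two are drawn uniformly from $(-1,1)$. Earlier work that bears on this design falls into two groups:

1. Worst-case results for Markov random fields give sample sizes exponential in the total strength of the interactions at one variable [2, 3]. For $K$ layers and interactions of order $H$, that strength is of order $K^{H-1}$ in this design. The corresponding lower bounds use specially chosen parameters.
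2. Results for random parameters control the conditional log-odds at typical observations [4, 5]. The closest is that of Chandrasekaran and Klivans [5]. They learn $\pm1$ spin glasses at inverse temperature $\beta$ from $\exp\{O(\beta^2+\beta\sqrt{\log K})\}\,\mathrm{poly}(K)$ observations. The design of [1] corresponds to $\beta^2=K^{H-1}$, so a bound of this form again has exponent $K^{H-1}$.

We show that in the model of [1] the correct exponent has order $\sqrt{K^{H-1}\log K}$, and we find its constant for squared error. For fixed $H\geq 2$, independent uniform parameters, and a concentrated number of connected pairs, our contributions are:

1. A lower bound on the average squared error of every estimator, over the range of sample sizes in Assumption 3, together with a pseudolikelihood estimator that matches its exponent.
2. A sharp limit on the number of layers for mean-square consistency.
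3. Necessary and sufficient sample sizes for existence and approximate normality of the maximum likelihood estimator, whose logarithms differ by a factor of at most $e$.

Section 2 describes the model. Section 3 contains the results on squared error, and Section 4 those on the maximum likelihood estimator. Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Separable models with random cross-layer dependence

### 2.1. The model

Let $K>H\ge2$. Write $\mathcal S$ for the nonempty subsets of $\{1,\dots,K\}$ of size at most $H$, and $\mathcal S_H$ for those of size $H$. Put $p=|\mathcal S|$. For $x\in\{0,1\}^K$ and $\theta\in\mathbb R^p$, define
$$s_T(x)=\prod_{k\in T}x_k,\qquad U_\theta(x)=\sum_{T\in\mathcal S}\theta_Ts_T(x),\qquad Q_\theta(x)\propto e^{U_\theta(x)},\qquad P_\theta=Q_\theta(\,\cdot\mid x\ne0).$$

In the model of [1], the basis network $Y$ is a random graph on $N$ nodes whose law does not involve $\theta$. Its edges are the *activated dyads*. Given $Y$, the activated dyads carry independent layer vectors with law $P_{\theta^\star}$, and all other dyads carry $0$. Let $M=\|Y\|_1$ and $n=\mathbb EM$.

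The information matrix $I(\theta)$ is the covariance of $s=(s_T)_{T\in\mathcal S}$ under $P_\theta$. The minimax optimality result in [1, Corollary 2] requires it to have a bounded condition number. With a growing number of layers, this fails at every parameter value.

**Proposition 1.** *For all $\theta\in\mathbb R^p$,*
$$\lambda_{\max}(I(\theta))\ \ge\ \frac1H\binom{K-1}{H-1}^{1/2}\lambda_{\min}(I(\theta)).$$

The optimal error must therefore be found by other means.

### 2.2. Random parameters

All limits are taken as $K\to\infty$, with $N$ and the law of $Y$ depending on $K$. We write $a\ll b$ for $a=o(b)$, and $|x|$ for the number of ones in $x$. Constants $c,C>0$ do not depend on $K$ or $N$.

**Assumption 1.** The order $H\ge2$ is fixed, and $\theta^\star_T=\tau\xi_T$, where the $\xi_T$ are independent, uniform on $(-1,1)$, and independent of $Y$. The known scale $\tau=\tau_K\in(0,1]$ satisfies $\beta:=\tau K^{(H-1)/2}\to\infty$.

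The design of [1] has $\tau=1$. We drop the subscript $\theta^\star$ from $U$, $Q$ and $P$. The symbols $\mathbb P$ and $\mathbb E$ include the randomness of $\theta^\star$.

Our constants depend on the fraction of layers that a typical activated dyad occupies. Let $G$ be the centered Gaussian process on $\{0,1\}^K$ with covariance $\langle x,x'\rangle^H$, and let $\mathcal M(K,m)=\mathbb E\max_{|x|=m}G(x)$.

**Lemma 1.** *The limit $\phi(r)=\lim K^{-(H+1)/2}\mathcal M(K,\lfloor rK\rfloor)$ exists uniformly on $[0,1]$ and has a unique maximizer $\rho=\rho_H$. It satisfies*
$$\max\Big\{\frac12,\frac{H-1}{H+1}\Big\}\le\rho<1 .$$
*Under Assumption 1, for each $\delta>0$ there is $c>0$ such that, for large $K$, with probability at least $1-e^{-cK}$,*
$$Q\big(\,\big||x|/K-\rho\big|>\delta\big)\le e^{-K}.$$

For $H=2$, the process $G$ is the mean field lattice gas of [6, 7], and the simulations in [7] give $\rho_2\approx0.624$. Lemma 1 serves only as a tool, and we prove it by standard spin glass methods.

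## 3. Limits on the estimation of cross-layer dependence

Define
$$v=\frac{H\,\tau^2(\rho K)^{H-1}}{3\,(H-1)!},\qquad L=\sqrt{2v\log p},$$
so that $v\asymp\beta^2$ and $L\asymp\beta\sqrt{\log K}$. The smallest average risk is
$$\mathcal R=\inf_{\check\theta}\ \mathbb E\,\|\check\theta-\theta^\star\|_2^2,$$
where the infimum runs over all estimators based on the network. If $x^1,\dots,x^M$ are the layer vectors of the activated dyads, let $\widetilde\theta$ be a maximizer over $[-\tau,\tau]^p$ of the concave log-pseudolikelihood
$$\mathrm{PL}(\theta)=\sum_{j=1}^M\sum_{k=1}^K\log P_\theta(x^j_k\mid x^j_{-k}).$$

**Assumption 2.** $n\to\infty$ and $\operatorname{Var}M=O(n)$.

**Assumption 3.** $\beta+\log K\ \ll\ \log n\ \ll\ \beta\min\{\beta,\sqrt K\}$.

The variance condition follows from Assumption 1 of [1] and holds for Bernoulli basis networks. For $\tau=1$, Assumption 3 reads $K^{(H-1)/2}\ll\log n\ll K^{H/2}$.

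**Theorem 1.** *Under Assumptions 1–3, both $\mathcal R$ and $\mathbb E\|\widetilde\theta-\theta^\star\|_2^2$ are of the form*
$$\tau^2\,p\,\exp\Big\{-(1+o(1))\frac{(\log n)^2}{2v}\Big\}.$$

The estimator $0$ has risk $\tau^2p/3$, and $(\log n)^2/v=o(\log n)$. Throughout this range, the data therefore reduce the risk by a factor of only $n^{o(1)}$, although $n$ exceeds every power of $p$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $\beta\gg\sqrt{\log K}$, and $\log n/L\to a\in(0,\infty)$. Then $\mathcal R=\tau^2p^{\,1-a^2+o(1)}$, and the same holds for the risk of $\widetilde\theta$.*

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold with $H=2$, $\tau=1$ and $n=N^{2-o(1)}$, and that $K\sim b\,(\log N)^2/\log\log N$ for a constant $b>0$. If $b<3/(4\rho_2)$, the risk of $\widetilde\theta$ tends to zero. If $b>3/(4\rho_2)$, the risk of every estimator tends to infinity.*

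The numerical value in [7] puts this threshold near $b=1.2$.

The obstruction is that a few layers can cover every activated dyad. Fix $S\in\mathcal S_H$ and write $x=(z,y)$, where $z$ contains the coordinates in $S$. Define
$$q_S=P(z=0),\qquad w_S=\sum_{y\ne0}\min_zP(z,y)\ \le\ q_S .$$
Let $d\in\mathbb R^p$ have entries $d_T=(-1)^{|T|}$ for $T\subseteq S$ and $d_T=0$ otherwise. Then
$$U_d(x)=\mathbf 1(z=0)-1. \tag{1}$$
Moving $\theta^\star$ along $d$ does not change $P(\cdot\mid z\ne0)$, so this direction is invisible when $nq_S$ is small. Conversely, Lemma 3 below shows that $\theta^\star_S$ can be estimated when $nw_S$ is large enough. Theorem 1 rests on the fact that these two quantities have the same tail exponent.

**Proposition 2.** *Under Assumption 1, if $\beta\ll\ell\ll\beta\min\{\beta,\sqrt K\}$, then both $\mathbb P(q_S\le e^{-\ell})$ and $\mathbb P(w_S\le e^{-\ell})$ are of the form $\exp\{-(1+o(1))\ell^2/(2v)\}$.*

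The upper bound is the harder half, because a draw from $Q$ depends strongly on $\theta^\star$. We condition on the draw. The resulting law of $\theta^\star$ is log-concave, and symmetry keeps its relevant marginal within bounded relative entropy of the uniform law. A refinement of Klartag's transport argument on the cube [8] then gives the exact variance.

## 4. Existence and normal approximation of the maximum likelihood estimator

Let $\widehat\theta$ be the unrestricted maximum likelihood estimator, and let $Z$ be a standard normal vector in $\mathbb R^p$. Write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $I(\theta^\star)$. Events involving $\widehat\theta$ include its existence.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\beta\gg\sqrt{\log K}$.*

1. *For each $\epsilon>0$, with probability tending to one,*
$$(\rho^{(H-1)/2}-\epsilon)L\le\log(1/\lambda_{\min})\le(1+\epsilon)L .$$
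2. *If $\liminf\log n/L>1$, there is $c>0$ such that, with probability tending to one over $\theta^\star$, we have $\mathbb P(\|\widehat\theta-\theta^\star\|_2\le n^{-c}\mid\theta^\star)\ge1-n^{-c}$ and*
$$\sup_{\mathcal A\ \mathrm{convex}}\Big|\mathbb P\big((M\,I(\theta^\star))^{1/2}(\widehat\theta-\theta^\star)\in\mathcal A\mid\theta^\star\big)-\mathbb P(Z\in\mathcal A)\Big|\le n^{-c}.$$
3. *If $\limsup\log n/L<\rho^{(H-1)/2}$, then $\widehat\theta$ fails to exist with probability tending to one. Moreover, for every estimator $\check\theta$ and every $\epsilon>0$,*
$$\limsup\mathbb P(\|\check\theta-\theta^\star\|_\infty\le\epsilon\tau)\le2^{2^H}\epsilon .$$

By Lemma 1, $\rho^{(H-1)/2}\ge1/e$ for all $H$, and it is at least $1/\sqrt2$ for $H=2$. Part 3 shows that the obstruction is present for typical parameters. In particular, polynomially many activated dyads do not suffice once $\beta\gg\sqrt{\log K}$.

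Theorem 2 also measures the room for improvement in [1]. The error bound in their Theorem 1 vanishes only if $n\lambda_{\min}^2\gg p\lambda_{\max}$. The remainder bound in their Theorem 3 vanishes only if $n\lambda_{\min}^5\gg p^5\lambda_{\max}^2$. For a fixed $S\ni1$, Proposition 2 gives $\lambda_{\max}\ge\operatorname{Var}_P(x_1)\ge w_S/2=e^{-o_{\mathbb P}(L)}$.

For $H=2$, their two bounds therefore need $\log n/L$ to be asymptotically at least $2\sqrt{\rho_2}\ge\sqrt2$ and $5\sqrt{\rho_2}$, respectively. Part 2 lowers both constants to $1$. Part 3 shows that neither can be lowered below $\sqrt{\rho_2}$.

## 5. Discussion

With independent parameters of constant size, the number of layers that can be learned is polylogarithmic in the number of nodes, even for pairwise interactions. In the range of Theorem 1, pseudolikelihood restricted to the parameter cube has the best possible error exponent. These statements are asymptotic and do not conflict with the simulations in [1], where $K\le6$.

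The threshold is exact for mean squared error. For convergence in probability we have not closed the gap between the constants $\rho^{(H-1)/2}$ and $1$. The two thresholds need not agree, since an average risk can be dominated by uncommon draws of $\theta^\star$.

## References

[1] J. Li and J. R. Stewart. Learning cross-layer dependence structure in multilayer networks. arXiv:2307.14982.

[2] N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory*, 2012.

[3] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[4] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.

[5] G. Chandrasekaran and A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.

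[6] B. Scoppola and A. Troiani. Gaussian mean field lattice gas. arXiv:1711.03581.

[7] M. Isopi, B. Scoppola and A. Troiani. On some features of quadratic unconstrained binary optimization with random coefficients. arXiv:2402.17059.

[8] B. Klartag. Concentration of measures supported on the cube. *Israel J. Math.*, 2014.

[9] F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*, 2002.

[10] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[11] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[12] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.

[13] M. Raič. A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli*, 2019.

[14] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.

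## Appendix A. Proof of Proposition 1

For binary vectors $x,x'$ and $S\in\mathcal S_H$,
$$(s_S(x)-s_S(x'))^2\le\sum_{k\in S}(x_k-x'_k)(s_S(x)-s_S(x')).$$
Indeed, if $s_S(x)=1$ and $s_S(x')=0$, the right side counts the zeros of $x'$ in $S$. The other cases are symmetric or trivial. Take $x,x'$ independent with law $P_\theta$, and sum over $S$:
$$\binom KH\lambda_{\min}(I(\theta))\le\sum_S\operatorname{Var}s_S\le\sum_k\operatorname{Cov}\Big(x_k,\sum_{S\ni k}s_S\Big)\le K\binom{K-1}{H-1}^{1/2}\lambda_{\max}(I(\theta)).$$
The identity $\binom KH=\frac KH\binom{K-1}{H-1}$ completes the proof. ∎

## Appendix B. Proof of Lemma 1

We first prove superadditivity, in the manner of [9]. Put $h=(H-1)/2$. Let $K=K_1+K_2$ and $m=m_1+m_2$, with $1\le m_i\le K_i$. For vectors $x=(x^{(1)},x^{(2)})$ and $x'$ with $m_i$ ones in block $i$, convexity gives
$$m\big(\langle x,x'\rangle/m\big)^H\le\sum_{i=1}^2m_i\big(\langle x^{(i)},x'^{(i)}\rangle/m_i\big)^H,$$
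with equality when $x=x'$. The left side is the covariance of $G/m^h$. The right side is that of a sum of two independent processes of the same kind. By Slepian's inequality,
$$\frac{\mathcal M(K,m)}{m^h}\ge\frac{\mathcal M(K_1,m_1)}{m_1^h}+\frac{\mathcal M(K_2,m_2)}{m_2^h}. \tag{2}$$

If $x\le x'$ coordinatewise, then $\operatorname{Var}(G(x')-G(x))=|x'|^H-|x|^H$. The bound on the expected maximum of $2^K$ Gaussian variables therefore gives
$$|\mathcal M(K,m)-\mathcal M(K,m')|\le CK^{(H+1)/2}\sqrt{|m-m'|/K}. \tag{3}$$

For rational $r$, (2) and Fekete's lemma show that the limit $\phi(r)$ exists along those $K$ for which $rK$ is an integer. Since $\mathcal M$ is nondecreasing in $K$, (3) extends this to all $K$ and $r$, uniformly, and shows that $\phi$ is continuous.

By (2), $g(r)=\phi(r)/r^h$ is concave on $(0,1]$. It is nonnegative, with $g(1)=0$ and $g(1/2)\ge\mathcal M(2,1)/2>0$. Hence $g>0$ on $(0,1)$, and $\log\phi=h\log r+\log g$ is strictly concave there. As $\phi(0)=\phi(1)=0$, there is a unique maximizer $\rho\in(0,1)$.

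Concavity makes $g(r)/(1-r)$ nondecreasing. So $\phi$ increases wherever $r^h(1-r)$ does, which gives $\rho\ge(H-1)/(H+1)$. Next, two vectors with $m$ ones at Hamming distance $2j$ have increment variance $2(m^H-(m-j)^H)$, which increases with $m$. Taking complements and applying the Sudakov–Fernique inequality gives $\phi(r)\le\phi(1-r)$ for $r\le1/2$. Hence $\rho\ge1/2$.

We now pass to uniform coefficients. The function $\gamma^{-1}\log\sum_{|x|=m}e^{\gamma U_\xi(x)}$ is within $K/\gamma$ of $\max_{|x|=m}U_\xi$, and its third derivative in each $\xi_T$ is at most $\gamma^2$ in absolute value. Replace the $\xi_T$ one at a time by $N(0,1/3)$ variables, as in Lindeberg's method. For $\gamma=(K/p)^{1/3}$, the expected maximum changes by
$$O(K/\gamma+p\gamma^2)=O(K^{(H+2)/3}).$$

The resulting Gaussian process has covariance $\langle x,x'\rangle^H/(3\cdot H!)+O(K^{H-1})$. By [10], if the increment variances of two centered Gaussian vectors of length $j$ differ by at most $a$, their expected maxima differ by at most $\sqrt{a\log j}$. Here this is $O(K^{H/2})$. Both errors are $o(K^{(H+1)/2})$, so uniformly in $m$,
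$$\mathbb E\max_{|x|=m}U(x)=\beta K\Big(\frac{\phi(m/K)}{\sqrt{3\cdot H!}}+o(1)\Big).$$

By the bounded differences inequality, all $K+1$ maxima are within $\epsilon\beta K$ of their means with probability at least $1-e^{-cK}$, where $c$ depends on $\epsilon$. If $\epsilon$ is small in terms of $\delta$, then on this event every $x$ with $||x|/K-\rho|>\delta$ has $U(x)\le\max U-c'\beta K$. These vectors have total $Q$-mass at most $2^Ke^{-c'\beta K}\le e^{-K}$. ∎

## Appendix C. Concentration on the cube and proof of Proposition 2

The proof of the next lemma follows the transport method of [8]. The refinement is that small relative entropy yields the variance $1/3$ of the uniform law as the leading constant.

**Lemma 2.** *Let $\nu$ have a smooth, positive, log-concave density $f$ on $[-1,1]^D$, with $|\partial_i\log f|\le1$ for all $i$. Let $\kappa$ be its relative entropy with respect to the uniform law. If $W(\eta)=\sum_i\pm\eta_i$ for some choice of signs, then for $0<\lambda\le1/20$,*
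$$\log\mathbb E_\nu e^{\lambda W}\le\frac{\lambda^2D}{6}+C\lambda\sqrt{\kappa D}+C\lambda^3D,$$
*where $C$ is an absolute constant.*

*Proof.* By reflection, assume that all signs are positive. Let $f_i$ and $F_i$ be the conditional density and distribution function of $\eta_i$ given $\eta_1,\dots,\eta_{i-1}$. The derivative bound survives marginalization, so $f_i\ge e^{-2}/2$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E_\nu W\le\sum_i\mathbb E_\nu\|f_i-\tfrac12\|_{L^1}\le\sqrt{2\kappa D}. \tag{4}$$

Let $\eta\mapsto\eta+u(\eta)$ be the Knothe map from $\nu$ to the law with density proportional to $e^{\lambda W}f$. This map matches successive conditional quantiles. It is smooth, and $u_i$ depends only on $\eta_1,\dots,\eta_i$, vanishes at $\eta_i=\pm1$, and satisfies $\partial_iu_i>-1$. The change of variables formula states that, for every $\eta$,
$$\log\mathbb E_\nu e^{\lambda W}=\lambda W(\eta+u)+\log f(\eta+u)-\log f(\eta)+\sum_i\log(1+\partial_iu_i).$$

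By concavity, $\log f(\eta+u)-\log f(\eta)\le\sum_iu_i\,\partial_i\log f(\eta)$. Put $b_i=(\frac12-F_i)/f_i$, so that $|b_i|\le e^2$. Integration by parts in $\eta_i$ gives
$$\mathbb E_\nu[u_i\,\partial_i\log f]=-\mathbb E_\nu[\partial_iu_i],\qquad\mathbb E_\nu[u_i]=\mathbb E_\nu[b_i\,\partial_iu_i].$$
Taking expectations in the change of variables formula, we obtain
$$\log\mathbb E_\nu e^{\lambda W}\le\lambda\,\mathbb E_\nu W+\sum_i\mathbb E_\nu\big[(\lambda b_i-1)\,\partial_iu_i+\log(1+\partial_iu_i)\big].$$
Maximizing over the value of $\partial_iu_i$ bounds the bracket by
$$-\lambda b_i-\log(1-\lambda b_i)\le\lambda^2b_i^2/2+C\lambda^3.$$
Finally,
$$\mathbb E_\nu[b_i^2\mid\eta_1,\dots,\eta_{i-1}]=\int_{-1}^1\frac{(F_i-\frac12)^2}{f_i}\le\frac13+C\|f_i-\tfrac12\|_{L^1},$$
because the integral equals $1/3$ when $f_i=1/2$, and $f_i$ is bounded below. Summing over $i$ and using (4) proves the lemma. ∎

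*Proof of Proposition 2.* Put $t=\ell/\sqrt v$. Then $t\to\infty$, $t^2=o(K)$ and $t^2=o(\ell)$. Since $w_S\le q_S$, it suffices to prove the upper bound for $w_S$ and the lower bound for $q_S$. Fix $\epsilon\in(0,1)$, and take $\delta<(1-\rho)/2$ small in terms of $\epsilon$.

*Upper bound.* Given $\theta^\star$, draw $x=(z,y)$ from $Q$. Call $x$ *regular* if $||x|/K-\rho|\le\delta$ and $\mathbb E\,Q(x)\ge4^{-K}$. By Lemma 1, and because there are only $2^K$ vectors, $x$ is regular with probability at least $1-e^{-cK}$. For large $K$, a regular $x$ has $y\ne0$.

Condition on a regular $x$. Relative to the uniform law, $\xi$ now has density $Q_{\tau\xi}(x)/\mathbb E\,Q(x)$. This density is log-concave, its logarithmic partial derivatives lie in $[-\tau,\tau]$, and its relative entropy is at most $K\log4$.

Fix $z'\ne z$, and let $J=\{T:s_T(z,y)\ne s_T(z',y)\}$. Then
$$U(z,y)-U(z',y)=\tau\sum_{T\in J}\pm\xi_T.$$
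Every $T\in J$ meets $S$, and $T\setminus S$ lies in the support of $y$. Hence
$$|J|\le H\binom{|x|}{H-1}+O(K^{H-2})\le\bar D:=(1+\epsilon)\,3v/\tau^2 .$$
The conditional law of $(\xi_T)_{T\in J}$ is log-concave by Prékopa's theorem, and it satisfies the other hypotheses of Lemma 2.

We claim that its relative entropy $\kappa_J$ is bounded. The argument is that of Shearer's inequality. Order $\mathcal S$, and let $a_T\ge0$ be the terms in the chain rule for the relative entropy of the whole vector, so that $\sum_Ta_T\le K\log4$. Conditioning on more coordinates increases expected relative entropy, so $\kappa_{J'}\le\sum_{T\in J'}a_T$ for every $J'\subseteq\mathcal S$.

Let $\sigma$ be a uniformly random permutation of the layers that preserves $x$. By symmetry, $\kappa_{\sigma J}=\kappa_J$. A given $T$ belongs to $\sigma J$ only if it meets $\sigma S$. This has probability at most $H^2/\min\{|x|,K-|x|\}\le C/K$. Averaging over $\sigma$ gives $\kappa_J\le C$.

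Apply Lemma 2 and Markov's inequality with $\lambda=3\ell/(\tau\bar D)$. This choice is allowed because $\lambda\asymp tK^{-(H-1)/2}\to0$. Uniformly over regular $x$, we obtain
$$\mathbb P\big(U(z,y)-U(z',y)>\ell\mid x\big)\le\exp\Big\{-\frac{t^2}{2(1+\epsilon)}+O(t)+O(\lambda t^2)\Big\}.$$
Let $\mathcal B$ be the set of $x$ for which $y=0$ or $U(z,y)-\min_{z'}U(z',y)>\ell$. A union bound over $z'$ gives
$$\mathbb E\,Q(\mathcal B)\le\exp\Big\{-\frac{(1+o(1))\,t^2}{2(1+\epsilon)}\Big\}+e^{-cK},$$
and the last term is negligible. Since $P\ge Q$ on nonzero vectors, $w_S\ge2^{-H}e^{-\ell}(1-Q(\mathcal B))$. Therefore
$$\mathbb P(w_S\le2^{-H-1}e^{-\ell})\le2\,\mathbb E\,Q(\mathcal B).$$
Shifting $\ell$ by a constant and letting $\epsilon\to0$ proves the upper bound.

*Lower bound.* Let $\mu(y)=Q(y\mid z=0)$. This is the law $Q$ for the $K-H$ layers outside $S$, and it depends only on the $\xi_T$ with $T\cap S=\emptyset$. Define
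$$V(y)=\tau\sum_{T\cap S\ne\emptyset,\ T\not\subseteq S}\xi_T\,s_{T\setminus S}(y),\qquad\Psi_S=\log\sum_y\mu(y)e^{V(y)} .$$
Then $V$ is independent of $\mu$, and $\Psi_S$ does not depend on $(\xi_T)_{T\subseteq S}$. Whatever the values of those coordinates,
$$q_S\le Q(z=0)\le\frac{Q(z=0)}{Q(z=(1,\dots,1))}\le\exp(2^H-\Psi_S). \tag{5}$$

We use Cramér's moderate deviation theorem [11, Chapter VIII]. It implies that a standardized sum of $D$ independent copies of $\xi_T$ exceeds $r$ with probability $e^{-(1+o(1))r^2/2}$ when $1\ll r\ll\sqrt D$.

If $|y|\ge(\rho-\delta)K$, then $V(y)/\tau$ is a sum of at least $(1-\epsilon)3v/\tau^2$ such copies. So $V(y)\ge(1+\epsilon)\ell$ with probability at least
$$\alpha=\exp\Big\{-(1+o(1))\frac{(1+\epsilon)^2t^2}{2(1-\epsilon)}\Big\}.$$
By Lemma 1 applied to $\mu$, and independence, the variable $\mu(V\ge(1+\epsilon)\ell)$ has mean at least $\alpha/2$. It takes values in $[0,1]$, so it is at least $\alpha/4$ with probability at least $\alpha/4$. On that event,
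$$\Psi_S\ge(1+\epsilon)\ell+\log(\alpha/4)\ge\ell,$$
because $t^2=o(\ell)$. Letting $\epsilon\to0$ gives
$$\mathbb P(\Psi_S\ge\ell)\ge\exp\{-(1+o(1))\ell^2/(2v)\}. \tag{6}$$
Combining (5) with (6) at $\ell+2^H$ completes the proof. ∎

## Appendix D. Proof of Theorem 1 and Corollaries 1 and 2

*Lower bound.* Fix $S\in\mathcal S_H$, and put $\zeta=(\xi_T)_{T\subseteq S}$. Condition on the other coordinates of $\xi$, and suppose that $\Psi_S\ge\log(4n)+2^H$. By (5), $nq_S\le1/4$ for every $\zeta\in[-1,1]^{2^H-1}$.

Replacing $P$ by $P(\cdot\mid z\ne0)$ on every activated dyad changes the law of the network by at most $nq_S$ in total variation. By (1), the modified law is the same at $\zeta$ and at $\zeta+d$. If both points lie in the cube, the original laws are thus within total variation $1/2$, while the values of $\theta^\star_S$ differ by $\tau$. For any estimator, the two mean squared errors of $\check\theta_S$ then sum to at least $\tau^2/4$.

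The set of $\zeta$ for which both points lie in the cube has probability $2^{-(2^H-1)}$. Integrating over it gives
$$\mathbb E(\check\theta_S-\theta^\star_S)^2\ge c\,\tau^2\,\mathbb P\big(\Psi_S\ge\log(4n)+2^H\big).$$
Apply (6) and sum over the $\binom KH\sim p$ sets $S$. The constant is absorbed in the exponent because $(\log n)^2/v\to\infty$.

*Upper bound.* Fix $\epsilon\in(0,1)$, and call $S\in\mathcal S_H$ *bad* if $w_S\le n^{-(1-\epsilon)}$. By Assumption 2, $n/2\le M\le2n$ with probability $1-O(1/n)$. Each bad set contains fewer than $2^H$ members of $\mathcal S$, and each of these has squared error at most $4\tau^2$. Lemma 3 below handles all other coordinates. Hence
$$\mathbb E\|\widetilde\theta-\theta^\star\|_2^2\le C\tau^2p\,\mathbb P(S\text{ is bad})+\frac{CpK^{3H}\log(Kn)}{n^{\epsilon}}+\frac{Cp}{n}.$$

By Proposition 2, the first term is
$$\tau^2p\exp\{-(1+o(1))(1-\epsilon)^2(\log n)^2/(2v)\}.$$
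The other terms are smaller, since $K$, $1/\tau$ and $\exp\{(\log n)^2/v\}$ are all $n^{o(1)}$. Letting $\epsilon\to0$ proves Theorem 1. ∎

*Corollaries.* If $\beta\gg\sqrt{\log K}$ and $\log n\sim aL$, then Assumption 3 holds and $(\log n)^2/(2v)\sim a^2\log p$. This proves Corollary 1. In Corollary 2, we have $v=2\rho_2K/3$, $\log n\sim2\log N$ and $\log p\sim4\log\log N$. So Corollary 1 applies with $a^2=3/(4\rho_2b)$. ∎

### D.1. Auxiliary results

**Lemma 3.** *Fix any $\theta^\star\in[-\tau,\tau]^p$. Then*
$$\lambda_{\min}\ge cK^{-3H}\min_{S\in\mathcal S_H}w_S .$$
*Moreover, given $Y$ with $M\ge2$, with probability at least $1-2/M$,*
$$(\widetilde\theta_T-\theta^\star_T)^2\le\frac{CK^{3H}\log(KM)}{M\,\min\{w_S:T\subseteq S\in\mathcal S_H\}}\qquad\text{for all }T\in\mathcal S .$$

*Proof.* For $a\in\mathbb R^p$, put
$$\omega_S(a)=\min_{y\ne0}\max_{z,z'}|U_a(z,y)-U_a(z',y)|.$$
For nonempty $T\subseteq S$, Möbius inversion gives
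$$\sum_{R\subseteq T}(-1)^{|T\setminus R|}U_a(\mathbf 1_R,y)=\sum_{T':\,T'\cap S=T}a_{T'}\,s_{T'\setminus S}(y).$$
At the minimizing $y$, this yields $|a_T|\le2^H\omega_S(a)+\sum_{T'\supsetneq T}|a_{T'}|$. Downward induction on $|T|$ gives
$$|a_T|\le CK^{H-|T|}\max_{S\supseteq T}\omega_S(a). \tag{7}$$
Also $a^\top I(\theta^\star)a=\operatorname{Var}_PU_a\ge w_S\,\omega_S(a)^2/2$ for every $S$. Squaring (7) and summing over $T$ proves the first claim.

For the second claim, we adapt the usual Hellinger argument for likelihood ratios [12]. Given $\theta$, define
$$r_k(x)=\frac{P_\theta(x_k\mid x_{-k})}{P(x_k\mid x_{-k})},\qquad\mathcal D(\theta)=\sum_k\mathbb E_P(\sqrt{r_k}-1)^2 .$$
Since $\mathbb E_Pr_k=1$, the arithmetic–geometric mean inequality gives $\mathbb E_P\prod_kr_k^{1/(2K)}\le1-\mathcal D(\theta)/(2K)$. By Markov's inequality, the event $\mathrm{PL}(\theta)\ge\mathrm{PL}(\theta^\star)-1$ has probability at most $2e^{-M\mathcal D(\theta)/(2K)}$.

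Choose a grid of at most $(pKM)^p$ points that covers $[-\tau,\tau]^p$ to within $1/(pKM)$ in the supremum norm. The function $\mathrm{PL}$ is $pKM$-Lipschitz in that norm. So the grid point $\theta$ nearest to $\widetilde\theta$ satisfies $\mathrm{PL}(\theta)\ge\mathrm{PL}(\theta^\star)-1$. By a union bound, with probability at least $1-2/M$,
$$\mathcal D(\theta)\le\mathcal D_0:=2K(p+1)\log(pKM)/M .$$

If $\mathcal D_0>w_S/4$ for some $S\supseteq T$, the claimed bound is trivial. Otherwise, for each $S\supseteq T$, the definition of $w_S$ provides $y\ne0$ with
$$\max_{z,k}\big(\sqrt{r_k(z,y)}-1\big)^2\le\mathcal D_0/w_S\le1/4.$$
At this $y$, we have $|\log r_k(z,y)|\le4\sqrt{\mathcal D_0/w_S}$ for all $z$ and $k$.

Put $a=\theta-\theta^\star$. If nonzero vectors $x,x'$ differ only in coordinate $k$, then $U_a(x)-U_a(x')=\log r_k(x)-\log r_k(x')$. Therefore $\omega_S(a)\le8H\sqrt{\mathcal D_0/w_S}$. Applying (7) and adding the grid error completes the proof. ∎

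## Appendix E. Proof of Theorem 2

*Part 1, upper bound.* Apply Proposition 2 with $\ell=(1+\epsilon/2)L$, and take a union bound over at most $p$ sets. With probability tending to one, $\min_Sw_S\ge e^{-(1+\epsilon/2)L}$. Lemma 3 and $\log K=o(L)$ give the bound.

*Part 1, lower bound.* Let $B$ consist of the first $\lfloor K/\log K\rfloor$ layers. Put
$$D=\binom{K-|B|}{H-1},\qquad A=H\sqrt{2D\log K/3},$$
so that $L\sim\tau\rho^{(H-1)/2}A$. For $k\in B$ and $S\subseteq B$, define
$$R_k=\sum_{T\subseteq B^c,\ |T|=H-1}\xi_{T\cup\{k\}},\qquad R_S=\sum_{k\in S}R_k .$$
Let $\widehat S$ index the $H$ largest of the independent variables $R_k$. For fixed $\delta\in(0,1)$, Cramér's theorem shows that each $R_k$ exceeds $(1-\delta)A/H$ with probability $K^{-(1-\delta)^2+o(1)}$. Hence $R_{\widehat S}\ge(1-\delta)A$ with probability tending to one.

For a fixed $S\subseteq B$ of size $H$, Jensen's inequality gives
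$$\Psi_S\ge\tau\sum_Tm_T\xi_T,\qquad m_T=\mathbb E_\mu\, s_{T\setminus S}\in[0,1].$$
The sum runs over the sets $T$ that appear in $V$. There are at most $2HD$ of them for large $K$, and the coefficients $m_T$ are independent of these $\xi_T$. Let $\bar m_S$ be the average of $m_T$ over the $HD$ sets that appear in $R_S$, and write
$$\sum_Tm_T\xi_T=\bar m_SR_S+R'_S .$$

We have $\bar m_S=D^{-1}\mathbb E_\mu\binom{|y_{B^c}|}{H-1}$. By Lemma 1 and a union bound, with probability tending to one, $\bar m_S\ge\rho^{H-1}-\epsilon$ for all such $S$.

The coefficients of $R'_S$ lie in $[-1,1]$, and their vector is orthogonal to that of $R_S$. Thus the coefficient vector of $R_S-(\epsilon/2)R'_S$ has squared norm at most $HD(1+\epsilon^2/2)$. Since $\mathbb Ee^{u\xi_T}\le e^{u^2/6}$, a Chernoff bound conditional on $\mu$ gives
$$\mathbb P\big(R_S\ge(1-\delta)A,\ R'_S\le-\epsilon A\big)\le K^{-H(1-\delta+\epsilon^2/2)^2/(1+\epsilon^2/2)}.$$
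For $\delta$ small in terms of $\epsilon$, this is $o(K^{-H})$. A union bound over $S$ shows that $R'_{\widehat S}>-\epsilon A$ with probability tending to one. As $\epsilon$ is arbitrary,
$$\Psi_{\widehat S}\ge\big(\rho^{(H-1)/2}-o_{\mathbb P}(1)\big)L. \tag{8}$$
By (1), $\lambda_{\min}\le\operatorname{Var}_PU_d\le q_S$ for every $S$. The lower bound now follows from (5) and (8).

*Part 2.* By part 1, $\lambda_{\min}\ge n^{-1+c}$ with probability tending to one. Fix such a $\theta^\star$, and condition on $Y$ with $M\ge n/2$. The excluded values of $Y$ have probability $O(1/n)$. Since $p=n^{o(1)}$,
$$\gamma:=\sqrt{p/(M\lambda_{\min})}\le n^{-c'}.$$

Put $\chi=I(\theta^\star)^{-1/2}(s-\mathbb E_Ps)$, so that $\|\chi\|_2\le\gamma\sqrt M$, and let $Z_M=M^{-1/2}\sum_j\chi(x^j)$. In the coordinates $u=(MI(\theta^\star))^{1/2}(\theta-\theta^\star)$, the log-likelihood ratio is
$$\langle u,Z_M\rangle-\Lambda(u),\qquad\Lambda(u)=M\log\mathbb E_P\,e^{\langle u,\chi\rangle/\sqrt M}.$$
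The ratio $P_\theta/P$ lies between $e^{-2\gamma\|u\|_2}$ and $e^{2\gamma\|u\|_2}$. Hence so do the eigenvalues of $\nabla^2\Lambda(u)$.

By Markov's inequality, $\|Z_M\|_2\le\gamma^{-1/4}$ with probability at least $1-p\gamma^{1/2}$. On this event, the strictly concave log-likelihood ratio is negative on the sphere $\|u\|_2=4\gamma^{-1/4}$. Its maximizer $\widehat u$ therefore exists and lies inside that sphere. The score equation $Z_M=\nabla\Lambda(\widehat u)$ and the definition of $u$ give
$$\|\widehat u-Z_M\|_2\le C\gamma\|\widehat u\|_2^2\le C\gamma^{1/2},\qquad\|\widehat\theta-\theta^\star\|_2\le4\gamma^{3/4}.$$

By Raič's theorem [13], the laws of $Z_M$ and $Z$ differ on convex sets by at most
$$(42p^{1/4}+16)\,\mathbb E_P\|\chi\|_2^3/\sqrt M\le58p^{5/4}\gamma.$$
The standard Gaussian measure of the $r$-neighborhood of the boundary of a convex set is at most $Cp^{1/4}r$ [13, 14]. The total error is thus $O(p^{5/4}\gamma^{1/2}+1/n)$. This proves part 2 after decreasing $c$.

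*Part 3.* By (8), there is $c>0$ for which the disjoint events
$$\mathcal E_S=\{\widehat S=S,\ \Psi_S\ge\log n+cL\}$$
have total probability tending to one. On $\mathcal E_S$, (5) gives $nq_S\le e^{2^H-cL}\to0$. So with probability tending to one, $M\ge1$ and no activated dyad has $z=0$. By (1), the likelihood at $\theta-rd$ is then strictly increasing in $r$, for every $\theta$. It has no maximizer.

The event $\mathcal E_S$ does not depend on $\zeta=(\xi_T)_{T\subseteq S}$. Condition on the other coordinates of $\xi$, within $\mathcal E_S$. As in Appendix D, the law of the network is within $o(1)$, in total variation, of a law that depends on $\zeta$ only through
$$\zeta'=(\xi_T-d_Td_S\,\xi_S)_{\emptyset\ne T\subsetneq S}\in[-2,2]^{2^H-2}.$$
The map $\zeta\mapsto(\zeta',\xi_S)$ preserves volume. Under the modified law, integrating over $\xi_S$ first shows that $|\check\theta_S-\theta^\star_S|\le\epsilon\tau$ has probability at most
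$$2\epsilon\cdot4^{2^H-2}/2^{2^H-1}\le2^{2^H}\epsilon.$$
Averaging over the events $\mathcal E_S$ completes the proof. ∎
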